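# $\ell_{1,p}$-Norm Regularization: Uniform Convergence Rates and Oracle Complexity of First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\ell_{1,p}$-regularized regression, an error bound is known to give first-order methods an asymptotic linear rate when $p\in[1,2]$ or $p=\infty$. That rate depends on the data. We ask for which $p$ there is a linear rate that depends only on the number $N$ of groups and the normalized smoothness constant $L$ of the loss, whatever the design matrix and the group sizes. The answer is exactly $p\in(1,2]$. In this range, $\Theta((N+\sqrt L)\log(1/\epsilon))$ gradient evaluations are necessary and sufficient for a deterministic method to reach a small accuracy $\epsilon$, and no error bound is needed. Thus the cutting-plane cost $N$ and the acceleration cost $\sqrt L$ add, whereas nested schemes multiply them. For $p\in(2,\infty)$, the complexity is $\Theta(N\log(1/\epsilon)+L^{p/(p+2)}\epsilon^{-(p-2)/(p+2)})$. The polyhedral cases $p=1$ and $p=\infty$ are the hardest, with complexity $L/\epsilon$ up to a logarithm.

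## 1. Introduction

Mixed norms are a standard tool for selecting groups of variables in regression, multi-task learning, and multiple kernel learning (Yuan & Lin, 2006; Bach et al., 2012; Vogt & Roth, 2012). They lead to the problem

$$v^*:=\min_{x\in\mathbb R^n}\ \{F(x):=f(x)+P(x)\},\qquad P(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\|_p, \tag{1}$$

where $f$ is smooth and convex, $\mathcal J$ is a partition of the coordinates into $N$ groups, and $\omega_J>0$. When each group is the feature space of a kernel, $n$ can be far larger than $N$.

The general guarantees for proximal gradient methods on (1) are sublinear (Beck & Teboulle, 2009). Linear rates come from the error bound (EB) condition, which bounds the distance to the solution set by a multiple of the proximal gradient residual. Extending work of Luo & Tseng (1992) and Tseng (2010), Zhou, Zhang & So (2015) studied losses $f(x)=h(Ax)$ with $h$ strongly convex on compact sets. They proved that the EB condition holds for $p\in[1,2]\cup\{\infty\}$ and can fail for each $p\in(2,\infty)$. Later work placed this result in a general framework (Zhou & So, 2017), found Hölderian exponents for the remaining $p$ (Lindstrom et al., 2021), and estimated the constants for polyhedral regularizers (Chaudhry et al., 2026).

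All these constants depend on fine properties of the data, and they can be arbitrarily large with just two groups (Section 2.2). Cutting-plane methods avoid this dependence, but their rate deteriorates with $n$. Yet the analysis of Zhou, Zhang & So contains a hint that more is possible. For $1<p<\infty$, their Proposition 3 shows that the points at which a group norm has a given subgradient lie on a single ray. Hence $P$ is flat in at most $N$ directions, however large the groups are. This leads to our question:

*For which $p$ can (1) be solved at a linear rate that depends only on the number of groups and the smoothness of the loss, and what is the best such rate?*

Two lines of work come closest. If the regularizer is itself uniformly convex, such as $\|x\|_p^{\max\{2,p\}}$, Diakonikolas & Guzmán (2021) determine the complexity up to logarithmic factors. A norm is not a uniformly convex function, but $P$ can be replaced by one once $N$ auxiliary weights are fixed. Multiple kernel learning exploits this by running a cutting-plane method on the weights around an inner solver (Sonnenburg et al., 2006). For min-min problems with an $N$-dimensional outer block and inner condition number $\kappa$, Gladin et al. (2021) show that such nesting takes $\widetilde O(N\sqrt\kappa)$ inner gradients; see Fomin & Gasnikov (2026) for related work on saddle-point problems. Additive dependence on $N$ and $\sqrt\kappa$ is classical for conjugate gradients on a quadratic with $N$ outlying eigenvalues (Axelsson & Lindskog, 1986). We know of no such bound for (1).

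We make two contributions. First, we give a method for regularizers that become uniformly convex once $N$ auxiliary variables are fixed. Its cost is the *sum* of the cutting-plane and acceleration costs, with no additional logarithmic factor (Theorem 1). The key is an inequality of Grünbaum type for partial minimizers, which lets one gradient serve a constant fraction of all candidate weights at once (Lemma 2). Second, by adapting classical hard instances, we show that this method is optimal for (1) for every $p\in(1,\infty)$, and we settle $p\in\{1,\infty\}$ up to a logarithm (Theorem 2).

The resulting classification differs from the one given by the EB condition. The threshold $p=2$ persists and now applies to every deterministic first-order method. The exponents $p=1$ and $p=\infty$ move from the favorable side to the unfavorable one.

Throughout, $\|\cdot\|$ is an arbitrary norm and $\|\cdot\|_*$ is its dual. Logarithms are natural unless a base is shown. A point $x$ is *$\epsilon$-optimal* if $F(x)-v^*\le\epsilon$.

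## 2. Preliminaries

### 2.1. Basic Setup

A differentiable convex function $f:\mathbb R^n\to\mathbb R$ is *$L$-smooth* with respect to $\|\cdot\|$ if

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\quad\text{for all }x,x'.$$

**Assumption 1.** *The loss $f$ is convex, non-negative, and $L$-smooth with respect to the norm $P$.*

For example, let $f(x)=h(Ax)$, where $h\ge0$ is convex and $L_h$-smooth in the Euclidean norm. Write $A_J$ for the columns of $A$ in group $J$. By the triangle inequality, Assumption 1 holds with

$$L=L_h\max_{J\in\mathcal J}\|A_J\|_{p\to2}^2/\omega_J^2. \tag{2}$$

For $p\le2$, the operator norm $\|A_J\|_{p\to2}$ is at most the spectral norm $\|A_J\|_2$. No strong convexity of $h$ is required.

Under Assumption 1, an optimal solution $x^*$ exists and satisfies $P(x^*)\le f(0)$. Replacing $F(x)$ by $F(cx)/c$ leaves $P$ unchanged, divides $f(0)$ by $c$, and multiplies $L$ by $c$. We may therefore normalize $f(0)\le1$. Let $\mathcal F(P,L)$ be the class of losses that satisfy Assumption 1 and $f(0)\le1$.

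### 2.2. Oracle Complexity

The EB constant is not controlled by $N$ and $L$. Take $P(x)=|x_1|+|x_2|$, $\delta\in(0,1/4)$, and

$$f(x)=2\left(x_1+(1-\delta)x_2-\tfrac12\right)^2\in\mathcal F(P,4).$$

The unique solution is $(1/4,0)$. The point $x=(0,1/(4-4\delta))$ satisfies $F(x)<F(0)$ and has Euclidean distance at least $1/4$ from the solution. However, its residual $\mathrm{prox}_P(x-\nabla f(x))-x$ equals $(0,-\delta)$.

We measure uniform rates in the model of Nemirovski & Yudin (1983). A *method with $k$ calls* is a deterministic rule that selects $x^1,\dots,x^{k+1}\in\mathbb R^n$ and outputs $x^{k+1}$. Each point may depend arbitrarily on $P,L,\epsilon$ and on the values and gradients of $f$ at the earlier points. In particular, proximal steps with $P$ are free.

**Definition 1.** *For a norm $P$, let $Q(P,L,\epsilon)$ be the least $k$ such that some method with $k$ calls outputs an $\epsilon$-optimal point for every $f\in\mathcal F(P,L)$. Let $Q_p(N,L,\epsilon)$ be its supremum over all $\ell_{1,p}$-norms with $N$ groups, of any sizes and weights. The exponent $p$ admits a* uniform linear rate *if $Q_p(N,L,\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$, for all fixed $N$ and $L$.*

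### 2.3. Log-Concave Densities and Approximate Centerpoints

Let $\mathcal T\subset\mathbb R^N$ be non-empty, bounded, open, and convex. Let $\mathcal C\subset\mathbb R^n$ be non-empty, compact, and convex. We use the theorem of Prékopa (1973): if $G$ is convex on $\mathcal T\times\mathbb R$, then $s\mapsto\int_{\mathcal T}e^{-G(t,s)}dt$ is log-concave. We also need two standard estimates, which are proved in the supplementary material.

**Lemma 1.** *(i) A real random variable $Y$ with a log-concave density satisfies $\mathbb EY^2\le17(\mathbb E|Y|)^2$.*

*(ii) Let $\Gamma$ be bounded and concave on $\mathcal T$, with supremum $\Delta$, and let $\beta>0$. If $t$ has density proportional to $e^{\beta\Gamma}$, then $\Pr[\Gamma(t)\le\Delta/2]\le2^Ne^{-\beta\Delta/4}$.*

Every half-space containing the mean of a log-concave distribution has probability at least $1/e$ (Grünbaum, 1960; Lovász & Vempala, 2007). We need a similar statement for the partial minimizer $z(t)$ of a jointly convex function. Since $z$ is nonlinear, its distribution need not be log-concave. The next lemma shows that it suffices to enlarge the half-space slightly.

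**Lemma 2.** *Let $H:\mathcal T\times\mathbb R^n\to\mathbb R$ be convex. Suppose that each $H(t,\cdot)$ has a unique minimizer $z(t)$ over $\mathcal C$, that $\varphi(t):=H(t,z(t))$ is bounded, and that for some $\rho>0$,*

$$H(t,x)\ge\varphi(t)+\|x-z(t)\|/\rho-1\quad\text{on }\mathcal T\times\mathcal C. \tag{3}$$

*Let $t$ have density proportional to $e^{-\varphi}$, and set $\bar z=\mathbb Ez(t)$. Then, for every $\zeta\in\mathbb R^n$,*

$$\Pr\big[\langle\zeta,z(t)-\bar z\rangle\ge-7\rho\|\zeta\|_*\big]\ge10^{-3}.$$

**Proof.** The map $z$ is continuous, since it is the unique minimizer of a continuous function over a compact set. The case $\zeta=0$ is trivial, so we may assume $\rho\|\zeta\|_*=1$. Adding a constant to $H$, we may also assume $\int_{\mathcal T}e^{-\varphi}=1$. Define

$$S(t)=\langle\zeta,z(t)-\bar z\rangle,\qquad G(t,s)=\min_{x\in\mathcal C}\big\{H(t,x)+|s-\langle\zeta,x-\bar z\rangle|\big\}.$$

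The function $G$ is convex, and

$$\varphi(t)+|s-S(t)|-1\le G(t,s)\le\varphi(t)+|s-S(t)|. \tag{4}$$

The upper bound follows by taking $x=z(t)$. The lower bound follows from (3), the estimate $\|x-z(t)\|/\rho\ge|\langle\zeta,x-z(t)\rangle|$, and the triangle inequality.

Let $\xi$ be independent of $t$ with density $\frac12e^{-|s|}$. Then $Y=S(t)+\xi$ has mean zero and density

$$g(s)=\tfrac12\int_{\mathcal T}e^{-\varphi(t)-|s-S(t)|}\,dt.$$

By Prékopa's theorem, $\tilde g(s)=\frac12\int_{\mathcal T}e^{-G(t,s)}dt$ is log-concave. By (4), we have $g\le\tilde g\le eg$, and so $Z:=\int\tilde g\in[1,e]$. Lemma 1(i), applied to the density $\tilde g/Z$, gives

$$\mathbb EY^2\le\int s^2\tilde g(s)\,ds\le\frac{17}Z\Big(\int|s|\,\tilde g(s)\,ds\Big)^2\le17e^2(\mathbb E|Y|)^2.$$

Since $\mathbb EY=0$, the Cauchy–Schwarz inequality yields

$$\tfrac12\mathbb E|Y|=\mathbb E\max\{Y,0\}\le\big(\mathbb EY^2\cdot\Pr[Y\ge0]\big)^{1/2}.$$

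Hence $\Pr[Y\ge0]\ge1/(68e^2)$, and

$$\Pr[S(t)\ge-7]\ge\Pr[Y\ge0]-\Pr[\xi>7]\ge\frac1{68e^2}-\frac{e^{-7}}2>10^{-3}.\qquad\square$$

## 3. A Sufficient Condition for a Uniform Rate

In this section, $P:\mathbb R^n\to[0,\infty)$ is any convex function.

**Definition 2.** *Let $r\ge2$ and $\mu>0$. An* $(N,r,\mu)$-lifting *of $P$ on $\mathcal C$, with respect to $\|\cdot\|$, is a jointly convex function $\psi:\mathcal T\times\mathbb R^n\to\mathbb R$ such that for all $x,x'\in\mathcal C$:*

*(a) $P(x)=\inf_{t\in\mathcal T}\psi(t,x)$;*

*(b) $\psi(t,x)+\psi(t,x')-2\psi\big(t,\frac{x+x'}2\big)\ge\mu\|x-x'\|^r$ for all $t\in\mathcal T$.*

Given a lifting and a smoothness constant $L$, define for $s>0$

$$K(s)=\left(\frac{L^r}{\mu^2s^{r-2}}\right)^{1/(r+2)},\qquad M(s)=2^{15}\big(N+K(s)\big).$$

When $r=2$, $K$ is the constant $\sqrt{L/\mu}$.

If the best $t$ were known, an accelerated method (Nesterov, 2013) would move toward the minimizer of a lower model of $f+\psi(t,\cdot)$. Algorithm 1 moves toward an average of these minimizers, with more weight on those $t$ whose lower bound is still small. Exponential weights of this kind appear in simulated annealing (Kalai & Vempala, 2006). Other ways of using stored cuts together with acceleration are given by Lan (2015), Bubeck & Lee (2016), and Loginov et al. (2026). The last of these also uses an averaged center, the Steiner point.

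---

**Algorithm 1** Averaged Accelerated Proximal Gradient Method

**Input:** $x^0\in\mathcal C$, a number $B\ge F(x^0)$, and $\epsilon>0$. Set $f_0\equiv0$ and $U_0=B$.

**for** $k=0,1,\dots$ **do**

1. Compute $\Delta_k=U_k-\min_{\mathcal C}(f_k+P)$. If $\Delta_k\le\epsilon$, return $x^k$.
2. Set $\beta_k=M(\Delta_k)/\Delta_k$ and $\theta_k=128/M(\Delta_k)$.
3. Let $z_k(t)$ and $\Phi_k(t)$ be the minimizer and the minimum of $f_k+\psi(t,\cdot)$ over $\mathcal C$. Let $\bar z^k$ be the mean of $z_k(t)$ under the density $\pi_k\propto e^{-\beta_k\Phi_k}$ on $\mathcal T$.
4. Call the oracle at $y^k=(1-\theta_k)x^k+\theta_k\bar z^k$. Set $l_k(x)=f(y^k)+\langle\nabla f(y^k),x-y^k\rangle$ and $f_{k+1}=\max\{f_k,l_k\}$.
5. Let $\hat x$ and $\hat U$ be a minimizer and the minimum of $l_k+P+\frac L2\|\cdot-y^k\|^2$ over $\mathcal C$. Set $(x^{k+1},U_{k+1})$ to $(\hat x,\hat U)$ if $\hat U<U_k$, and to $(x^k,U_k)$ otherwise.

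**end for**

---

**Theorem 1.** *Let $f\ge0$ be convex and $L$-smooth, and let $\psi$ be an $(N,r,\mu)$-lifting of $P$ on $\mathcal C$, both with respect to $\|\cdot\|$. Suppose that $\mathcal C$ contains a minimizer of $F$ and that $f(x^0)+\psi(t,x^0)\le B$ for all $t\in\mathcal T$. Then, for $\epsilon\in(0,B]$, Algorithm 1 returns an $\epsilon$-optimal point after*

$$O\left(N\log\frac{eB}\epsilon+K(\epsilon)+\int_\epsilon^BK(s)\,\frac{ds}s\right)$$

*calls, where the implied constant is absolute. For $r=2$, this is $O\big((N+\sqrt{L/\mu})\log(eB/\epsilon)\big)$.*

We first record some invariants. Convexity and smoothness give

$$0\le f_k\le f_{k+1}\le f,\qquad 0\le F(x^k)\le U_k\le B,\qquad U_{k+1}\le U_k.$$

The function $\Phi_k$ is convex and non-negative, and evaluating at $x^0$ shows that $\Phi_k\le B$. Thus $\Gamma_k:=U_k-\Phi_k$ is concave and $\pi_k\propto e^{\beta_k\Gamma_k}$. Together with Definition 2(a), these facts give

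$$|\Gamma_k|\le B,\qquad\Gamma_{k+1}\le\Gamma_k,\qquad\sup_{\mathcal T}\Gamma_k=\Delta_k\ge F(x^k)-v^*. \tag{5}$$

In particular, the stopping rule is correct. Next, apply Definition 2(b) with $x'$ a minimizer of $f_k+\psi(t,\cdot)$ over $\mathcal C$. Since $f_k$ is convex and the value at the midpoint is at least $\Phi_k(t)$, this minimizer is unique and

$$f_k(x)+\psi(t,x)\ge\Phi_k(t)+\mu\|x-z_k(t)\|^r\quad\text{on }\mathcal T\times\mathcal C. \tag{6}$$

The following lemma says that each call makes progress for a constant fraction of the weights.

**Lemma 3.** *If Algorithm 1 does not stop at iteration $k$, then*

$$\Pr_{t\sim\pi_k}\big[\beta_k\Gamma_{k+1}(t)\le\beta_k\Gamma_k(t)-1\big]\ge1/2000.$$

**Proof.** We drop the index $k$ from $\beta,\theta,\Delta,z,\bar z$ and set $\rho=(\beta\mu)^{-1/r}$. The parameters satisfy

$$\theta\le\tfrac12,\qquad\theta\beta\Delta=128,\qquad\beta L\theta^2\rho^2=2^{14}\left(\frac{K(\Delta)}{M(\Delta)}\right)^{1+2/r}\le\tfrac12. \tag{7}$$

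Put $V=\beta\theta(l_k+P)$. Let $w$ minimize $V+\|\cdot-\bar z\|^2/(2\rho^2)$ over $\mathcal C$, and put $a=\|w-\bar z\|/\rho$. By optimality, $\|\cdot-\bar z\|^2/(2\rho^2)$ has a subgradient $-\zeta$ at $w$ such that $V(x)\ge V(w)+\langle\zeta,x-w\rangle$ on $\mathcal C$. Such a subgradient satisfies $\rho\|\zeta\|_*=a$ and $\langle\zeta,\bar z-w\rangle=a^2$. Therefore

$$V(x)\ge V(w)+a^2+\langle\zeta,x-\bar z\rangle\quad\text{for all }x\in\mathcal C. \tag{8}$$

*Upper estimate.* Test the minimization in Step 5 with the point $(1-\theta)x^k+\theta w$, whose distance from $y^k$ is $\theta\rho a$. Using convexity, the bound $(l_k+P)(x^k)\le U_k$, and (7), we obtain

$$\beta U_{k+1}\le(1-\theta)\beta U_k+V(w)+a^2/4. \tag{9}$$

*Lower estimate.* On $\mathcal T\times\mathcal C$, we have

$$f_{k+1}+\psi\ge(1-\theta)(f_k+\psi)+\theta(l_k+P).$$

Fix $(t,x)$ and put $b=\|x-z(t)\|/\rho$. By (6) and (8),

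$$\beta\big(f_{k+1}(x)+\psi(t,x)\big)\ge(1-\theta)\big(\beta\Phi_k(t)+b^r\big)+V(w)+a^2+\langle\zeta,z(t)-\bar z\rangle-ab.$$

Moreover, $(1-\theta)b^r-ab\ge\frac12(b^2-1)-ab\ge-\frac12(1+a^2)$. Minimizing over $x$ gives

$$\beta\Phi_{k+1}(t)\ge(1-\theta)\beta\Phi_k(t)+V(w)+\tfrac12a^2-\tfrac12+\langle\zeta,z(t)-\bar z\rangle.$$

Subtracting this from (9), we get

$$\beta\Gamma_{k+1}(t)\le(1-\theta)\beta\Gamma_k(t)-\tfrac14a^2+\tfrac12-\langle\zeta,z(t)-\bar z\rangle. \tag{10}$$

*A good set of weights.* The vector $\zeta$ does not depend on $t$. By (6) and $b^r\ge b-1$, the function $H=\beta(f_k+\psi)$ satisfies (3). Lemma 2 therefore gives $-\langle\zeta,z(t)-\bar z\rangle\le7a$ with probability at least $10^{-3}$.

Since $\beta\Delta\ge2^{15}N$, Lemma 1(ii) gives $\Gamma_k(t)>\Delta/2$ except with probability less than $1/2000$. So both events occur with probability at least $1/2000$. When they do, (7) and (10) yield

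$$\beta\Gamma_{k+1}(t)-\beta\Gamma_k(t)\le-64+\left(7a-\tfrac14a^2\right)+\tfrac12\le-64+49+\tfrac12<-1.\qquad\square$$

**Proof of Theorem 1.** Suppose that $\Delta_k>\epsilon$, so that $B\ge\Delta_0\ge\dots\ge\Delta_k>\epsilon$. For $j\le k$, define

$$W_j=\log\left(\frac1{\mathrm{vol}(\mathcal T)}\int_{\mathcal T}e^{\beta_j\Gamma_j(t)}\,dt\right).$$

Then $W_0\le\beta_0\Delta_0\le M(\epsilon)$. For $j<k$, Lemma 3 and $\Gamma_{j+1}\le\Gamma_j$ give

$$\frac{\int e^{\beta_j\Gamma_{j+1}}}{\int e^{\beta_j\Gamma_j}}\le1-\frac{1-e^{-1}}{2000}\le e^{-1/4000}.$$

It remains to account for the change in $\beta_j$. The function $\beta(s)=M(s)/s$ satisfies $0\le-s\beta'(s)\le2M(s)/s$. Hence

$$(\beta_{j+1}-\beta_j)\Gamma_{j+1}(t)\le(\beta_{j+1}-\beta_j)\Delta_{j+1}\le2\int_{\Delta_{j+1}}^{\Delta_j}M(s)\,\frac{ds}s.$$

Combining these two estimates and summing over $j<k$, we find

$$W_k\le M(\epsilon)-\frac k{4000}+2\int_\epsilon^BM(s)\,\frac{ds}s. \tag{11}$$

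For a lower bound, choose $t'\in\mathcal T$ with $\Gamma_k(t')\ge\epsilon$, and put $\eta=\epsilon/(2B)\le1/2$. By concavity and (5), we have $\Gamma_k\ge\epsilon/2-\eta B=0$ on the set $(1-\eta)t'+\eta\mathcal T$. This set has relative volume $\eta^N$, so $W_k\ge-N\log(2B/\epsilon)$.

Together with (11), this bounds $k$ by the stated quantity. Each iteration makes one call, and the theorem follows. □

## 4. Oracle Complexity of $\ell_{1,p}$-Regularization

We return to the regularizer in (1) and answer the question of Section 1.

**Theorem 2.** *Let $N\ge1$, $L\ge128$, and $0<\epsilon\le(16N)^{-6}$. The following hold with implied constants that depend only on $p$.*

*(a) If $p\in(1,2]$, then*

$$Q_p(N,L,\epsilon)=\Theta\left(\big(N+\sqrt L\big)\log\frac1\epsilon\right).$$

*(b) If $p\in(2,\infty)$, then*

$$Q_p(N,L,\epsilon)=\Theta\left(N\log\frac1\epsilon+L^{\frac p{p+2}}\,\epsilon^{-\frac{p-2}{p+2}}\right).$$

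*(c) If $p\in\{1,\infty\}$, then $Q_p(N,L,\epsilon)$ is $O(L/\epsilon)$ and $\Omega\big((L/\epsilon)/\log(L/\epsilon)\big)$.*

*In particular, $p$ admits a uniform linear rate if and only if $p\in(1,2]$.*

We treat the three cases in turn. The lower bounds, Propositions 2–4, assume the parameter range of Theorem 2 and are proved in the supplementary material.

### 4.1. A Uniform Linear Rate Exists when $p\in(1,2]$

For $r=2$, the lifting below is the usual variational formula for a sum of norms (Bach et al., 2012).

**Proposition 1.** *Let $p\in(1,\infty)$, $r=\max\{2,p\}$, $D>0$, and $P_J(x)=\omega_J\|x_J\|_p$. Define*

$$\mathcal C=\{x:P(x)\le D\},\qquad\mathcal T=\Big\{t\in\mathbb R^N:t>0,\ \sum_Jt_J<D\Big\},$$

$$\psi(t,x)=\sum_{J\in\mathcal J}\left(\frac{P_J(x)^r}{r\,t_J^{r-1}}+\frac{r-1}r\,t_J\right).$$

*Then $\psi(t,0)\le D$, and $\psi$ is an $(N,r,\mu)$-lifting of $P$ on $\mathcal C$ with respect to the norm $P$, where*

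$$\mu=\frac{\min\{p-1,1\}}{r(2D)^{r-1}}.$$

**Proof.** The bound on $\psi(t,0)$ is immediate. Each summand is the perspective of a convex function plus a linear term, so $\psi$ is convex.

Young's inequality gives $\psi(t,x)\ge P(x)$. For $x\in\mathcal C$, $t^0\in\mathcal T$, and $\eta\in(0,1)$, the point $t=(1-\eta)(P_J(x))_J+\eta t^0$ lies in $\mathcal T$. It satisfies

$$\psi(t,x)\le\frac{(1-\eta)^{1-r}}rP(x)+\frac{r-1}r\big(P(x)+\eta D\big).$$

Letting $\eta\downarrow0$ proves Definition 2(a).

For (b), we use

$$\|u\|_p^r+\|u'\|_p^r-2\left\|\tfrac{u+u'}2\right\|_p^r\ge2\min\{p-1,1\}\left\|\tfrac{u-u'}2\right\|_p^r;$$

see Ball et al. (1994) for $p\le2$ and Clarkson (1936) for $p\ge2$. Apply this in each group and sum. The claim follows from Hölder's inequality in the form

$$\sum_J\frac{P_J(x-x')^r}{t_J^{r-1}}\ge\frac{P(x-x')^r}{(\sum_Jt_J)^{r-1}}.\qquad\square$$

Theorem 1 with $x^0=0$ now gives the following.

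**Corollary 1.** *Let $p\in(1,2]$ and let Assumption 1 hold. Suppose that $D>0$, that some optimal solution satisfies $P(x^*)\le D$, and that $B\ge f(0)+D$. For $\epsilon\in(0,B]$, Algorithm 1 finds an $\epsilon$-optimal point with*

$$O\left(\Big(N+\sqrt{\frac{LD}{p-1}}\Big)\log\frac{eB}\epsilon\right)$$

*calls, where the implied constant is absolute.*

For fixed $p$, neither term can be improved.

**Proposition 2.** *There is an absolute constant $c>0$ such that $Q_p(N,L,\epsilon)\ge c(N+\sqrt L)\log(1/\epsilon)$ for every $p\in[1,\infty]$.*

On $\mathcal F(P,L)$, we may take $D=1$ and $B=2$. Thus Corollary 1 and Proposition 2 prove Theorem 2(a).

### 4.2. No Uniform Linear Rate Exists when $p\in(2,\infty)$

Here $r=p$. With $D=1$, Proposition 1 and the bound $p^24^{p-1}\le8^{p+2}$ give

$$K(s)\le8L^{\frac p{p+2}}s^{-\frac{p-2}{p+2}},\qquad\int_\epsilon^\infty K(s)\,\frac{ds}s=\frac{p+2}{p-2}K(\epsilon).$$

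Theorem 1 with $B=2$ yields the upper bound in Theorem 2(b). The polynomial term is necessary even with one group.

**Proposition 3.** *For $p\in(2,\infty)$,*

$$Q_p(N,L,\epsilon)\ge\left\lfloor(2^{15}p)^{-1}L^{\frac p{p+2}}\,\epsilon^{-\frac{p-2}{p+2}}\right\rfloor.$$

Proposition 2 supplies the term $N\log(1/\epsilon)$. It also shows that $Q_p\ge1$, so removing the floor costs at most a factor of two. This proves Theorem 2(b).

### 4.3. No Uniform Linear Rate Exists when $p=1$ or $p=\infty$

The upper bound is that of the generalized conditional gradient method (Bach, 2015). Start from $x^0=0$. Let $w^j$ minimize $\langle\nabla f(x^j),\cdot\rangle+P$ over $\{P\le1\}$, and set

$$x^{j+1}=(1-\theta_j)x^j+\theta_jw^j,\qquad\theta_j=2/(j+2).$$

Convexity and smoothness give $F(x^{j+1})-v^*\le(1-\theta_j)(F(x^j)-v^*)+2L\theta_j^2$. By induction, $F(x^j)-v^*\le8L/(j+2)$ for $j\ge1$.

In these two cases, a single group can have flat faces of arbitrarily large dimension. This leads to the following bound, which together with $Q_p\ge1$ completes the proof of Theorem 2.

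**Proposition 4.** *For $p\in\{1,\infty\}$,*

$$Q_p(N,L,\epsilon)\ge\left\lfloor2^{-18}\frac{L/\epsilon}{\log(L/\epsilon)}\right\rfloor.$$

## 5. Consequences and Limitations

**Linear and Logistic Regression.** Let $p\in(1,2]$, $\omega_J=\lambda$, and $f(x)=\frac12\|Ax-b\|_2^2$. By (2) and Corollary 1, accuracy $\epsilon\le f(0)$ is reached with

$$O\left(\Big(N+\frac{\|b\|_2\max_J\|A_J\|_2}{\lambda\sqrt{p-1}}\Big)\log\frac{e\|b\|_2^2}\epsilon\right)$$

products with $A$ and $A^T$. This holds for every design, including those with non-unique solutions. For the logistic loss summed over $m$ samples, the same bound holds with $\sqrt m$ in place of $\|b\|_2$.

**Partial Ridge Penalties.** Let $x=(u,w)$ with $u\in\mathbb R^N$, and let $P(x)=\frac\nu2\|w\|_2^2$. Take $\mathcal C$ and $\mathcal T$ to be the closed and open Euclidean balls of radius $D$ about the origin in $\mathbb R^n$ and $\mathbb R^N$, with $\mathcal C$ containing a solution. Then

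$$\psi(t,x)=\tfrac\nu2\big(\|u-t\|_2^2+\|w\|_2^2\big)$$

is an $(N,2,\nu/4)$-lifting for the Euclidean norm. For a non-negative $L$-smooth convex loss, Theorem 1 gives $O((N+\sqrt{L/\nu})\log(eB/\epsilon))$ calls, where $B=f(0)+\nu D^2/2$. This covers the logistic regression example of Gladin et al. (2021) and replaces their product by a sum. Their general theorem, unlike this application, needs smoothness only in $w$.

**Losses that Satisfy the EB Condition.** Choose $\eta>0$ with $\eta\|x\|_2^2\le\epsilon P(x)^2$ for all $x$. Adding $\eta\|x\|_2^2$ to a loss in $\mathcal F(P,L/2)$ gives a strongly convex loss in $\mathcal F(P,L)$ and raises $v^*$ by at most $\epsilon$. Hence at least $Q(P,L/2,2\epsilon)$ calls are needed even on strongly convex losses, all of which satisfy the EB condition.

**Limitations.** Like the center-of-gravity method, Algorithm 1 is analyzed only in terms of oracle calls. Step 3 requires an $N$-dimensional integral and the constants are large, so we make no claim about running time. The lower bounds concern deterministic methods and the whole class $\mathcal F(P,L)$. Only the bound $\sqrt L\log(1/\epsilon)$ is proved with least-squares losses. A logarithmic gap remains for $p\in\{1,\infty\}$.

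## 6. Supplementary Material

### 6.1. Proof of Lemma 1

(i) A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5). Hence $\Pr[|Y|\le a]\le2a/\sigma$, and

$$\mathbb E|Y|\ge\int_0^{\sigma/2}(1-2a/\sigma)\,da=\sigma/4.$$

It follows that $\mathbb EY^2=\sigma^2+(\mathbb EY)^2\le17(\mathbb E|Y|)^2$.

(ii) For $t'\in\mathcal T$, we have $\frac12(t'+\mathcal T)\subseteq\mathcal T$. A change of variables and concavity give

$$\int e^{\beta\Gamma}\ge2^{-N}e^{\beta\Gamma(t')/2}\int e^{\beta\Gamma/2}.$$

Let $\Gamma(t')\to\Delta$, and compare the result with

$$\int_{\{\Gamma\le\Delta/2\}}e^{\beta\Gamma}\le e^{\beta\Delta/4}\int e^{\beta\Gamma/2}.\qquad\square$$

### 6.2. Tools for the Lower Bounds

The first tool transfers lower bounds between norms.

**Lemma 4.** *Let $P,P'$ be norms with unit balls $\mathcal B,\mathcal B'$. Let $E$ be a linear map with $(1+\eta)^{-1}\mathcal B'\subseteq E\mathcal B\subseteq\mathcal B'$, where $\eta\ge0$. Then $Q(P,L,\epsilon)\ge Q(P',L,\epsilon+\eta)$.*

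**Proof.** Let $g\in\mathcal F(P',L)$. Since $P'(Ex)\le P(x)$, we have $f=g\circ E\in\mathcal F(P,L)$. One call to $g$ simulates one call to $f$.

A minimizer $u^*$ of $g+P'$ satisfies $P'(u^*)\le1$, so it has a preimage $x$ with $P(x)\le P'(u^*)+\eta$. Thus $\min(f+P)\le\min(g+P')+\eta$. Since $(g+P')(Ex)\le(f+P)(x)$, the map $E$ sends $\epsilon$-optimal points to $(\epsilon+\eta)$-optimal points. □

Taking $E$ to delete a group shows that $Q_p$ is non-decreasing in $N$.

The second tool combines a resisting oracle in the style of Nemirovski & Yudin (1983) with the local smoothing of Guzmán & Nemirovski (2015).

**Lemma 5.** *Let $d,\tau\ge1$ be integers and $s\in[2,\infty)$. Put $k=d\tau$ and $\gamma=9^{-\tau}$. Consider a deterministic rule that generates $u^1,\dots,u^k\in\mathbb R^d$, each from the values and gradients of a function $\phi$ at the earlier points. Then there exist $u^\circ\in[-1,1]^d$ and a convex $\phi$ that is $(8sk/\gamma)$-smooth with respect to $\|\cdot\|_s$, such that*

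$$0\le\phi(u)\le\|u-u^\circ\|_\infty\ \text{ for all }u,\qquad\phi(u^k)\ge\gamma.$$

**Proof.** *Smoothing.* Put $\delta=\gamma/(4k)$. For a convex function $\chi$ that is 1-Lipschitz in $\|\cdot\|_\infty$, define

$$\mathcal S\chi(u)=\min_h\big\{\chi(u+h)+\|h\|_s^2/\delta\big\}.$$

This function is convex. The expression in braces is at least $\chi(u)-\|h\|_s+\|h\|_s^2/\delta$. Hence $\chi-\delta/4\le\mathcal S\chi\le\chi$, and every minimizer satisfies $\|h\|_s\le\delta$. In particular, $\mathcal S\chi$ near $u$ is determined by $\chi$ on the $\ell_\infty$-ball of radius $2\delta$ about $u$.

The function $\|\cdot\|_s^2$ is $2(s-1)$-smooth with respect to $\|\cdot\|_s$ (Ball et al., 1994). So, if $h$ is a minimizer at $u$, there is a vector $g$ such that for all $v$,

$$\mathcal S\chi(u+v)\le\chi(u+h)+\frac{\|h-v\|_s^2}\delta\le\mathcal S\chi(u)+\langle g,v\rangle+\frac{s-1}\delta\|v\|_s^2.$$

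Being convex, $\mathcal S\chi$ is therefore differentiable and $(8sk/\gamma)$-smooth.

*The adversary.* Split the $k$ steps into $\tau$ rounds of $d$ steps, and let $c^0=0$. Round $i$ defines $c^i\in\mathbb R^d$ one coordinate at a time. Suppose that step $j$ belongs to round $i$. Among the coordinates not yet used in this round, choose $\nu$ to maximize $|u^j_\nu-c^{i-1}_\nu|$. Set $c^i_\nu=c^{i-1}_\nu\pm2\cdot3^{-i}$, with the sign chosen so that

$$|u^j_\nu-c^i_\nu|=|u^j_\nu-c^{i-1}_\nu|+2\cdot3^{-i}.$$

Define the 1-Lipschitz convex functions

$$\chi_j(u)=3^{1-i}\big(|u_\nu-c^i_\nu|-3^{-i}\big),\qquad\bar\chi_j=\max\Big\{0,\ \max_{l\le j}(\chi_l-4l\delta)\Big\}.$$

Answer step $j$ with the value and gradient of $\mathcal S\bar\chi_j$ at $u^j$. Finally, set $\phi=\mathcal S\bar\chi_k$ and $u^\circ=c^\tau$.

For $0\le i\le i'\le\tau$, we have $\|c^{i'}-c^i\|_\infty\le3^{-i}$. Thus $u^\circ\in[-1,1]^d$ and $\bar\chi_k(u^\circ)=0$, which gives $0\le\phi\le\|\cdot-u^\circ\|_\infty$. Also $\chi_k(u^k)\ge3\gamma$, so $\phi(u^k)\ge3\gamma-4k\delta-\delta/4\ge\gamma$.

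*Consistency.* It remains to show that every answer agrees with $\phi$. Let step $j$ belong to round $i$, and put $a=\|u^j-c^i\|_\infty\ge2\cdot3^{-i}$. By the choice of $\nu$, this norm is attained at a coordinate used in round $i$ no later than step $j$. Hence

$$\bar\chi_j(u^j)\ge m-4j\delta,\qquad m:=3^{1-i}(a-3^{-i}).$$

Let $j'>j$. If $j'$ belongs to round $i$, then $\chi_{j'}(u^j)\le m$. If it belongs to a later round, then $\chi_{j'}(u^j)\le3^{-i}(a+3^{-i})\le m$. In either case,

$$\chi_{j'}(u^j)-4j'\delta\le\bar\chi_j(u^j)-4\delta.$$

By the Lipschitz property, $\bar\chi_k=\bar\chi_j$ within $\ell_\infty$-distance $2\delta$ of $u^j$. Therefore $\phi=\mathcal S\bar\chi_j$ near $u^j$. □

We embed Lemma 5 in problem (1) as follows. Let $\sigma$ be a linear functional with $|\sigma|\le P$. Let $\Lambda:\mathbb R^n\to\mathbb R^d$ be affine, with $\|\Lambda(0)\|_\infty\le1$ and $\|\Lambda(x)-\Lambda(x')\|_s\le\lambda P(x-x')$. For $\alpha\in(0,1/4]$, consider

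$$f(x)=2\left(\sigma(x)-\tfrac12\right)^2+\alpha\,\phi(\Lambda(x)).$$

A method with $k-1$ calls, applied to $f$, induces a rule $u^j=\Lambda(x^j)$ as in Lemma 5. For the resulting $\phi$, we have $f\ge0$ and $f(0)\le\frac12+2\alpha\le1$. Hence

$$f\in\mathcal F\big(P,\ 4+8\alpha\lambda^2sk/\gamma\big). \tag{12}$$

Since $2(\sigma-\frac12)^2+\sigma\ge\frac38$, the output satisfies $F(x^k)\ge\frac38+\alpha\gamma$. If a point $x^\circ$ satisfies $\sigma(x^\circ)=\frac14$ and $\Lambda(x^\circ)=u^\circ$, then $F(x^\circ)=\frac18+P(x^\circ)$. Thus

$$F(x^k)-v^*\ge\alpha\gamma+\tfrac14-P(x^\circ). \tag{13}$$

### 6.3. Proof of Proposition 2

*The term $N\log(1/\epsilon)$.* Let $N\ge2$ and $d=N-1$. Use singleton groups with unit weights, so that $P(x)=\sum_{i=0}^d|x_i|$ for every $p$. Put

$$\tau=\left\lfloor\log_{243}\frac1{2^{10}N^3\epsilon}\right\rfloor.$$

Since $1/(2^{10}N^3\epsilon)\ge\epsilon^{-1/2}>243$, we have $\tau\ge1$ and $\tau\ge\frac14\log_{243}(1/\epsilon)$. In the embedding above, take

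$$\sigma(x)=\sum_{i=0}^dx_i,\quad\Lambda(x)=(8dx_i-1)_{i=1}^d,\quad s=2,\quad\lambda=8d,\quad\alpha=\frac\gamma{2^{10}d^2k}.$$

By (12), $f\in\mathcal F(P,5)$. Set $x_i^\circ=(1+u_i^\circ)/(8d)$ for $i\ge1$, and $x_0^\circ=\frac14-\sum_{i\ge1}x_i^\circ$. All these entries are non-negative, so $P(x^\circ)=\frac14$. By (13) and $\tau\le3^\tau$, the error is at least

$$\alpha\gamma=\frac{81^{-\tau}}{2^{10}d^3\tau}>\frac{243^{-\tau}}{2^{10}N^3}\ge\epsilon.$$

Consequently,

$$Q_p(N,L,\epsilon)\ge\tfrac14(N-1)\log_{243}(1/\epsilon). \tag{14}$$

This is trivially true for $N=1$ as well.

*The term $\sqrt L\log(1/\epsilon)$.* We adapt the tridiagonal quadratic of Nesterov (2004), first for $P=\|\cdot\|_2$. Put

$$\varrho=1-\sqrt{32/L}\in[\tfrac12,1),\qquad k=\left\lfloor\frac{\sqrt L}{23}\log\frac1{512\epsilon}\right\rfloor.$$

Choose an integer $d$ with $\varrho^{2(d-k-1)}\le\frac12$. Let $v=(\varrho^{i-1})_{i=1}^d$ and $b=(1+\varrho)/(8\|v\|_2)$, and define

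$$g(w)=\frac L8\left[(1-\varrho)(w_1-b)^2+\sum_{i=1}^{d-1}(w_i-w_{i+1})^2+(1-\varrho)w_d^2\right].$$

The Hessian of $g$ is tridiagonal with absolute row sums at most $L$, so $g$ is $L$-smooth. Moreover,

$$g(0)=\frac{(1+\varrho)^3}{16(1-\varrho^{2d})}\le1.$$

At $w^*=\varrho v/(8\|v\|_2)$, differentiation gives

$$\nabla g(w^*)=-\frac{L(1-\varrho)^2}{4\varrho}\,w^*=-\frac{w^*}{\|w^*\|_2}.$$

Let $n=d+k+1$ and $f(x)=g(Ux)$, where $U\in\mathbb R^{d\times n}$ has orthonormal rows $u_1,\dots,u_d$. Then $f\in\mathcal F(\|\cdot\|_2,L)$, and $x^*=U^Tw^*$ is optimal.

Given a method with $k$ calls, choose the rows adaptively. After seeing $x^j$, choose a unit vector $u_j$ orthogonal to $x^1,\dots,x^j$ and to the earlier rows. After step $k+1$, complete $U$ with rows orthogonal to all the $x^j$. Then $(Ux^j)_i=0$ for $i\ge j$. By the form of $g$, both $f(x^j)$ and $\nabla f(x^j)$ depend only on $u_1,\dots,u_j$, so the construction is consistent.

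Since $-\nabla f(x^*)\in\partial P(x^*)$, the output $x=x^{k+1}$ satisfies

$$\begin{aligned}F(x)-v^*&\ge f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\\&\ge\frac L8\sum_{i=k+1}^{d-1}(w_i^*-w_{i+1}^*)^2=4\sum_{i=k+1}^{d-1}(w_i^*)^2\\&\ge2\varrho^{2k}\|w^*\|_2^2\ge\frac{\varrho^{2k}}{128}.\end{aligned}$$

As $\log(1/\varrho)\le2(1-\varrho)$, we have $\varrho^{2k}\ge e^{-23k/\sqrt L}\ge512\epsilon$. Hence $Q(\|\cdot\|_2,L,2\epsilon)\ge k+1$ in dimension $n$.

Now let $p\in[1,\infty]$, with Hölder conjugate $q$. By the theorem of Dvoretzky (1961), for $n'$ large enough there is a matrix $E\in\mathbb R^{n\times n'}$ such that

$$(1+\epsilon)^{-1}\|u\|_2\le\|E^Tu\|_q\le\|u\|_2\quad\text{for all }u\in\mathbb R^n.$$

The middle expression is the support function of the image of the $\ell_p$-ball under $E$. Thus Lemma 4 applies with $\eta=\epsilon$, and

$$Q_p(N,L,\epsilon)\ge Q_p(1,L,\epsilon)\ge\frac{\sqrt L}{23}\log\frac1{512\epsilon}\ge\frac{\sqrt L}{46}\log\frac1\epsilon.$$

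Together with (14), this proves the proposition. □

### 6.4. Proof of Propositions 3 and 4

It suffices to consider one group. For $p\in(2,\infty]$, let $k$ be the claimed lower bound; we may assume $k\ge1$. Let $P=\|\cdot\|_p$ on $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$. In the embedding of Section 6.2, take

$$d=k,\quad\tau=1,\quad\alpha=18\epsilon,\quad\sigma(x)=x_0,\quad\Lambda(x)=a\,(x_1,\dots,x_k),$$

where $a>0$ is chosen below. Put $x^\circ=(\frac14,u^\circ/a)$. Then (12) and (13) become

$$f\in\mathcal F(P,\ 4+1296\,\epsilon\lambda^2sk),\qquad F(x^k)-v^*\ge2\epsilon+\tfrac14-P(x^\circ).$$

*The case $p\in(2,\infty)$.* Take $s=p$ and $a=\lambda=4(k/\epsilon)^{1/p}$. Then $P(x^\circ)\le\frac14(1+\epsilon)^{1/p}\le\frac14+\frac\epsilon4$, so the error exceeds $\epsilon$. By the choice of $k$, the smoothness constant is

$$4+20736\,p\,k^{1+2/p}\epsilon^{1-2/p}\le4+\frac{20736}{2^{15}}L\le L.$$

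This proves Proposition 3.

*The case $p=\infty$.* Take $a=4$ and $s=\log(L/\epsilon)\ge2$. Since $k\le L/\epsilon$, we have $\|\cdot\|_s\le e\|\cdot\|_\infty$ on $\mathbb R^k$, so $\lambda=4e$ is admissible. Now $P(x^\circ)=\frac14$, and the error is at least $2\epsilon$. The smoothness constant is

$$4+20736\,e^2\epsilon sk\le4+\frac{20736\,e^2}{2^{18}}L\le L.$$

*The case $p=1$.* The matrix whose columns are all the vectors in $\{-1,1\}^{k+1}$ maps an $\ell_1$-ball onto the $\ell_\infty$-ball of $\mathbb R^{k+1}$. Lemma 4 with $\eta=0$ transfers the bound for $p=\infty$ to $p=1$. This proves Proposition 4. □
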